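# A Quantum Interior Point Method for Linear Optimization with Sampled and Sketched Normal Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum interior point methods (QIPMs) built on quantum linear system algorithms depend polynomially on condition numbers. Those built on quantum search avoid this dependence, but spend a large polynomial number of operations on classical linear algebra. We propose an inexact-feasible QIPM that samples the normal equation system by quantum search and solves it with a sketched preconditioner. For a problem with $m$ constraints, $n$ variables and at most $r$ nonzeros per column, it uses $\widetilde O(m^\delta(r\sqrt{mn}+m^\omega+m^{2.295}))$ operations in total per bit of precision. Here $\delta>0$ is any constant and $\omega$ is the matrix multiplication exponent. No condition number appears. For dense problems with $n\ge m^{1.75}$, the bound is optimal up to $m^\delta$ and logarithmic factors.

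## 1 Introduction

Linear optimization is a standard test of what quantum computers can offer in optimization. We fix the problem before discussing earlier algorithms.

**Definition 1.1 (Linear optimization problem).** Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m\setminus\{0\}$ and $c\in\mathbb R^n$. The primal and dual problems are
$$\text{(P)}\ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{(D)}\ \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$
A feasible triple $(x,y,s)$ is *$\zeta$-optimal* if $x^Ts/n\le\zeta$.

As in [1], we start from a strictly feasible triple near the central path. We only need
$$x_i^0s_i^0\ge0.3\mu^0\quad\text{for all }i,\qquad \mu^0=(x^0)^Ts^0/n, \tag{1}$$
and only $y^0$ and $\mu^0$ must be given. Put $L_\zeta=2+\log(1+\mu^0/\zeta)$.

A *query* returns $c_i$ and the at most $r$ nonzeros of the column $a_i$, and may be made in superposition. An *operation* is a gate, an access to quantum-readable classical memory (QRAM), or a real arithmetic operation, including $\exp$, $\log$ and square roots. We do not analyze bit complexity.

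Kerenidis and Prakash [2] introduced QIPMs. Mohammadisiahroudi, Wu, Augustino, Carr and Terlaky [1] combined a preconditioned normal equation system (NES) with iterative refinement. Their main theorem gives
$$\widetilde O\big(\sqrt n\,m\,\bar\chi^3\kappa_A^2\|A\|_F^4\big)\ \text{QRAM accesses and}\ \widetilde O(mn^{1.5})\ \text{arithmetic operations},$$
where $\bar\chi$ and $\kappa_A$ are condition measures of $A$. A later method [3] reports $\widetilde O(n^{1.5}\kappa_0)$ accesses and $O(n^2)$ arithmetic operations per bit, where $\kappa_0$ is the condition number of the first Newton system. These measures can be exponentially large.

Apers and Gribling [4] removed condition numbers by sampling columns with quantum search. Their fastest algorithm is a cutting-plane method that uses
$$\widetilde O(m\sqrt n)\ \text{queries and}\ \widetilde O(rm\sqrt n+m^3)\ \text{operations}.$$
Objois and Vladu [5] find exact solutions with $\widetilde O(m^3\sqrt n)$ queries. The lower bounds are $\Omega(\sqrt{mn})$ queries [4] and, for dense data, $\Omega(m^{1.5}\sqrt n)$ accesses to single entries [6].

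Classically, tall problems take $\widetilde O(mn+m^{2.5})$ operations [7]. A line of work from Cohen, Lee and Song [8] to Jiang, Kyng and Zöcklein [9] gives $n^{\omega+o(1)}$.

In this paper, we develop a QIPM that uses
$$\widetilde O\big(m^\delta\sqrt{mn}\,L_\zeta\big)\ \text{queries and}\ \widetilde O\big(m^\delta(r\sqrt{mn}+m^\varkappa)L_\zeta\big)\ \text{operations}.$$
In our bounds, $\widetilde O$ hides powers of $\log(nL_\zeta)$ that depend on $\delta$. Let $\omega(\sigma)$ be the exponent of multiplying an $m\times m$ matrix by an $m\times m^\sigma$ matrix. Then
$$\varkappa=\min_{0\le\sigma\le1}\max\Big\{\omega,\ \tfrac{1-\sigma}2+\omega(\sigma),\ \tfrac32+\sigma(\omega-1)\Big\}. \tag{2}$$
Taking $\sigma=1/2$ and using $\omega(1/2)<2.045$ [10] gives $\varkappa\le\max\{\omega,2.295\}$. With the published bound $\omega<2.372$ [11], the additive term therefore matches the bound for solving one dense linear system. If $\omega=2$, then $\varkappa=13/6$.

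The method takes about $\sqrt m$ Newton steps, so even one dense matrix-vector product per step would cost $m^{2.5}$. Two ideas take us below this. The first is a recursion that reduces a centering problem of size $N$ to about $\sqrt K$ problems of size $N/K$, while sampling only about $N$ columns. The second is that most iterates are never computed. We only sketch their slacks, and absorb the errors into the weights of the next barrier function.

We build on the Lewis weight barrier [12], quantum sampling of implicit weights [4, 13], the method of centers [14], and lazy and sketched updates [8, 15]. Other borrowed ideas are credited where they are used.

Section 2 constructs a feasible step from a sampled NES. Section 3 gives the algorithm and proves convergence. Section 4 implements the linear algebra and proves the main theorem, and Section 5 concludes.

## 2 Inexact-Feasible Step using a Sampled NES

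Fix an integer $J\ge1$ and set
$$\Lambda=\lceil C_2\log(nL_\zeta)\rceil,\qquad K=m^{1/J}\Lambda^{C_1},\qquad N_j=K^j/32,$$
$$\beta=1-1/\Lambda,\qquad \alpha=1/(36\Lambda^3),\qquad \gamma=\Lambda^{-4},\qquad \kappa=96/\gamma,\qquad \varepsilon=K^{-8}.$$
We write $X\lesssim Y$ if $X\le\Lambda^{O(1)}Y$ with an exponent that depends only on $J$. Constants in $O(\cdot)$ may depend on $J$. The exponent in $\mathrm{poly}(K)$ is absolute.

We choose $C_1$ so that every factor hidden by $\lesssim$ is at most $\sqrt K$. We then choose $C_2$ so that $\Lambda$ is large, and every fixed polynomial in $n,K,L_\zeta$ that we meet is at most $e^{\Lambda/4}$. Each random step fails with probability at most $e^{-\Lambda}$, and we condition on the success of all of them.

For a level $\nu$, add the index $0$ with $a_0=-b$ and $c_0=-\nu$. This index is always handled classically, and zero columns are skipped. Define
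$$s_i(y)=c_i-a_i^Ty,\qquad \mathcal P=\{y:s(y)\ge0\},\qquad z_i(y',y)=\log\frac{s_i(y)}{s_i(y')}.$$
Until Section 3.2, we assume an interior point $y^\circ$ with
$$s(y)\le e^{\Lambda/2}s(y^\circ)\quad\text{for all }y\in\mathcal P. \tag{3}$$
Put $\mathcal P^\circ=\{y:s(y)\ge e^{-\Lambda/2}s(y^\circ)\}$ and $\mathcal S(y)=\{y':s(y')\ge s(y)/2\}$. For $y\in\mathcal P^\circ$ and $y'\in\mathcal P^\circ\cup\mathcal S(y)$, we have $\|z(y',y)\|_\infty\le\Lambda$.

For weights $w\ge0$, write $|w|=\sum_iw_i$ and $\|z\|_w^2=\sum_iw_iz_i^2$. The NES matrix and its normalized leverage scores are
$$H(w,y)=\sum_i\frac{w_ia_ia_i^T}{s_i(y)^2},\qquad \lambda_i(w,y)=\frac{a_i^TH(w,y)^{-1}a_i}{s_i(y)^2}.$$

A *model* is a function $f(y)=g^Ty-\sum_iw_i\log s_i(y)$, up to an additive constant. It is *safe at $y$* if $\lambda_i(w,y)\le1/4$ for all $i$, including those with $w_i=0$. A step of $H(w,y)$-norm $t$ then changes every slack by a relative amount at most $t/2$. With $z=z(y',y)$ and $\rho(u)=u-\log(1+u)$,
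$$f(y')-f(y)=\nabla f(y)^T(y'-y)+\sum_iw_i\rho(e^{-z_i}-1), \tag{4}$$
$$f\Big(\frac{y+y'}2\Big)=\frac{f(y)+f(y')}2-\sum_iw_i\log\cosh\frac{z_i}2. \tag{5}$$
We use $\log\cosh(x/2)\ge x^2/(4\Lambda)$ for $|x|\le\Lambda$. Also, moving $y'$ toward $y$ decreases every $|z_i|$.

An *evaluator* for a vector computes any one entry with one query and $r\,\mathrm{poly}(K)$ operations.

**Lemma 2.1 (Apers and de Wolf [13]).** Given an evaluator for $\pi\in[0,1]^{n+1}$ with $|\pi|\le M$ and $M\ge1$, one can draw a set containing each $i$ independently with probability $\pi_i$, using $\widetilde O(\sqrt{nM})$ evaluations and further operations.

The resulting *sample* of a vector $v\ge0$ has $\hat v_i=v_i/\pi_i$ on the drawn set and is zero elsewhere. Sampling *at rate $\varrho$* means $\pi_i=\min(1,\varrho v_i)$. By the matrix Chernoff bound, $\pi_i\ge\min(1,C\Lambda\eta^{-2}v_i\lambda_i(t+v,y))$, for an absolute constant $C$, ensures that $H(t+\hat v,y)$ is within a factor $e^{\pm\eta}$ of $H(t+v,y)$.

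### 2.1 Computing and sampling regularized Lewis weights

In this subsection $y\in\mathcal P^\circ$ is fixed and omitted. For weights $t$ with $H(t)\succ0$, let
$$E(t)=\max_{q\ge0}\big[\log\det H(t+q^\beta)-\beta|q|\big]-\log\det H(t).$$
Let $q^*$ be a maximizer, $H^*=H(t+(q^*)^\beta)$ and $\lambda^*=\lambda(t+(q^*)^\beta)$.

**Lemma 2.2.** We have $q_i^*=(\lambda_i^*)^\Lambda\le1$, $\ |q^*|\le\Lambda E(t)$, and $\lambda(t+q^*)\le8$.

*Proof.* The objective is concave, tends to $-\infty$ at infinity, and has infinite slope at $q_i=0$. Stationarity gives $q_i^*=(\lambda_i^*)^\Lambda=(q_i^*)^\beta\lambda_i^*$, and the last expression is at most $1$.

For any $v=q^\beta$, the inequality $\operatorname{tr}(I-X)\le-\log\det X$ gives
$$\sum_iv_i\lambda_i(t+v)\le\log\det H(t+v)-\log\det H(t)\le E(t)+\beta|q|. \tag{6}$$
At $q^*$, this is the second claim.

Indices with $\lambda_i^*<1/4$ contribute at most $(n+1)4^{-\Lambda}H^*\preceq H^*/2$ to $H((q^*)^\beta)$. The others satisfy $(q_i^*)^\beta\le4q_i^*$. Hence $H^*\preceq8H(t+q^*)$. ∎

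Padmanabhan [16] showed that the Lewis fixed-point iteration contracts in KL divergence. The next proof adapts this contraction to regularized weights and sampled matrices, and ends with the averaging argument of [17].

**Lemma 2.3.** Let $\lambda(t)\le e^{3\Lambda}$ and $M\ge1+\Lambda E(t)$. Suppose an oracle returns, for any sample $\hat v$, an evaluator for $\lambda(t+\hat v)$ within a factor $e^{\pm O(\varepsilon)}$. Then $\mathrm{poly}(K)$ oracle calls on samples of size $M\,\mathrm{poly}(K)$ give evaluators for vectors $\bar q$ and $\tilde\lambda$ with
$$\lambda(t+\bar q)\le6,\qquad \|\bar q-q^*\|_1\lesssim K^{-4}M,\qquad \sum_{i\in\mathcal I}t_i|\tilde\lambda_i-\lambda_i^*|\lesssim K^{-4}M.$$
The last bound holds for every set $\mathcal I$ with $\sum_{i\in\mathcal I}t_i\lesssim M$.

*Proof.* Start from $q_i^0=e^{-\Lambda}$. Given $q^l$, let $v=(q^l)^\beta$ and draw $\hat v$ such that
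$$\hat H:=H(t+\hat v)=e^{\pm\varepsilon}H(t+v),\qquad \Big|\sum_i(\hat v_i-v_i)\lambda_i(t+v)\Big|\le\varepsilon M. \tag{7}$$
Let $\tilde\lambda$ be the oracle's estimate of $\hat\lambda=\lambda(t+\hat v)$, and set $q_i^{l+1}=\tilde\lambda_iv_i+e^{-\Lambda}$. Then $e^{-\Lambda}\le q_i^l\le2$. By (6), $|q^{l+1}|\le e^{O(\varepsilon)}(E(t)+\beta|q^l|)+\varepsilon$, so $|q^l|\le2M$ by induction.

To draw $\hat v$, start with $2^{-k}v$ for some $k=O(\Lambda)$ with $H(2^{-k}v)\preceq H(t)$, and double $k$ times. At each stage, the previous scores approximate the current ones within a constant factor. Oversampling by $\mathrm{poly}(K)$ gives (7) by the matrix Chernoff and Bernstein bounds. Inequality (6) bounds the sample sizes.

The unit vectors $\xi_i$ parallel to $(H^*)^{-1/2}a_i$ satisfy $\sum_i(t_i\lambda_i^*+q_i^*)\xi_i\xi_i^T=I$. For $X=(H^*)^{1/2}\hat H^{-1}(H^*)^{1/2}$, Jensen's inequality gives
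$$\log(\hat\lambda_i/\lambda_i^*)=\log(\xi_i^TX\xi_i)\ge\xi_i^T(\log X)\xi_i.$$
Sum over $i$, and use (7), concavity of $\log\det$ and optimality of $q^*$:
$$\sum_i(t_i\lambda_i^*+q_i^*)\log\frac{\lambda_i^*}{\hat\lambda_i}\le\log\frac{\det\hat H}{\det H^*}\le\beta(|q^l|-|q^*|)+\varepsilon M.$$
The update rule gives
$$\log\frac{q_i^*}{q_i^{l+1}}\le\log\frac{\lambda_i^*}{\hat\lambda_i}+\beta\log\frac{q_i^*}{q_i^l}+O(\varepsilon).$$
We also have $|t\lambda^*|+|q^*|=m$, where products of vectors are entrywise. Likewise $|t\hat\lambda|+|\hat v\hat\lambda|=m$, so (7) gives $|t\hat\lambda|+|q^{l+1}|\le m+O(\varepsilon M)$.

With $\mathrm{KL}(x,x')=\sum_i(x_i\log(x_i/x_i')-x_i+x_i')$, these relations combine to
$$\mathrm{KL}(t\lambda^*,t\hat\lambda)+\mathrm{KL}(q^*,q^{l+1})\le\beta\,\mathrm{KL}(q^*,q^l)+O(\varepsilon M).$$
Since $\mathrm{KL}(q^*,q^0)\le\Lambda M+1$, all three divergences are $O(\Lambda\varepsilon M)$ for $l\ge T:=\Lambda^2$.

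Output the last $\tilde\lambda$ and the average $\bar q$ of $q^T,\dots,q^{2T-1}$. From $\mathrm{KL}(x,x')\ge\|\sqrt x-\sqrt{x'}\|_2^2$ we get $\|x-x'\|_1\le\mathrm{KL}+2\sqrt{|x|\,\mathrm{KL}}$. This proves both $\ell_1$ bounds.

Finally, $\lambda_i(t+(q^l)^\beta)\le e^{O(\varepsilon)}q_i^{l+1}/(q_i^l)^\beta$. By telescoping, the geometric mean of these scores over $T\le l<2T$ is at most $2$. The function $1/\lambda_i$ is a minimum of nondecreasing linear functions of the weights, so it is concave and nondecreasing. The arithmetic-geometric mean inequality and $(q^l)^\beta\le e\,q^l$ give $\lambda_i(t+\bar q)\le2e<6$. ∎

A sample must be accurate along long steps as well as short ones. The covering argument below uses perceptron updates, as in [18].

**Lemma 2.4.** Let $\lambda(w')\le8$, $|w'|\le e^\Lambda$, $|q|\le M$ and $M\ge1$. A sample $\hat q$ of $q$ at a suitable rate $\varrho=\mathrm{poly}(K)$ satisfies $|\hat q|\le2M$ and
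$$|(\hat q-q)^Tz|\le K^{-4}(M+\|z\|_{w'}^2)\quad\text{for all }z=z(y',y),\ y'\in\mathcal S(y).$$

*Proof.* Bernstein's inequality gives $|\hat q|\le2M$. Put $\eta=K^{-4}$. Since $\|z\|_\infty\le\Lambda$, only vectors with $\|z\|_{w'}^2\le R:=3\Lambda M/\eta$ matter. Let $\mathcal F$ be a maximal $\eta/6$-separated set of these vectors in the maximum norm. We show that $\log|\mathcal F|\le M\,\mathrm{poly}(K)$.

Sample $w''$ from $w'$ at rate $\Lambda^2$. By the matrix Chernoff and Markov inequalities, some outcome has $\lambda(w'')\le16$ and $\|z\|_{w''}^2\le4R$ for half of $\mathcal F$. Fix this outcome and one such $z$, and put
$$g_i=H(w'')^{-1/2}a_i/s_i(y),\qquad h=H(w'')^{1/2}(y-y'),\qquad u_i=g_i^Th=e^{-z_i}-1.$$
Then $\|g_i\|\le4$, and the matrix $Q$ with rows $\sqrt{w_i''}\,g_i^T$ has orthonormal columns.

Round $Qh$ toward zero to an integer vector $k$. Nonzero entries of $w''$ are at least $\Lambda^{-2}$, and $\min(1,u_i^2)\le3z_i^2$. Hence the support size of $k$ and $\|Qh-k\|^2$ are both at most
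$$\sum_i\min(1,w_i''u_i^2)\le12\Lambda^2R=:R'.$$
The entries of $k$ are at most $e^{2\Lambda}$ in absolute value, so there are $e^{O(\Lambda R')}$ choices of $k$.

Start from $h'=Q^Tk$, so that $\|h-h'\|^2\le R'$. While some $|g_i^T(h-h')|$ exceeds $\eta':=\eta/30$, move $h'$ by $\pm\eta'g_i/16$. With the correct sign, $\|h-h'\|^2$ falls by at least $\eta'^2/16$. So there are at most $16R'/\eta'^2$ moves.

The vector $k$ and the list of moves determine $u$ within $\eta'$. Since $u\ge-1/2$, two elements of $\mathcal F$ with the same description are within $4\eta'<\eta/6$ of each other, hence equal. This proves the bound on $|\mathcal F|$.

For fixed $z$, the error $|(\hat q-q)^Tz|$ exceeds $\eta M/2$ with probability at most $2\exp(-\Omega(\varrho\eta^2M/\Lambda^2))$. Take a union bound over $\mathcal F$. Passing to the nearest element of $\mathcal F$ costs at most another $\eta M/2$. ∎

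### 2.2 Building the sampled NES

From here on, $y^0$ also denotes the starting point of a subproblem. Let $f$ be a model with weights $w$, where $|w|\le e^{\Lambda/4}$, and suppose it is safe at $y^0\in\mathcal P^\circ$. Normalize $f(y^0)=0$, and let $N=N_j$ with $j\ge1$.

Define $\psi$ by $\psi(0)=0$ and $\psi'(x)=\min(1,\max(0,-1-x))$. For an interior point $y$, put $z=z(y,y^0)$ and
$$\lambda^0=\lambda(w,y^0),\qquad t_i=w_ie^{2\psi(z_i)-2z_i},\qquad q_i^\sharp=2\Lambda N(e^{z_i}/2)^{2\Lambda}.$$
When $z\le1$, we have $e^{-2}w\le t\le e^3w$. The matrix $H(t,y)$ differs from $H(w,y^0)$ only in terms with $z_i<-1$. Our potential is
$$V(y)=\frac12E(t,y)+\Big[\frac12\log\frac{\det H(t,y)}{\det H(w,y^0)}-\sum_iw_i\lambda_i^0\psi(z_i)\Big]+\frac{|q^\sharp|}{2\Lambda}.$$

By the Cauchy–Binet formula, $\log\det\sum_ie^{x_i}v_iv_i^T$ is convex in $x$ for fixed vectors $v_i$. The bracket is such a function of $\psi(z)$ minus its tangent at zero. Hence all three terms of $V$ are nonnegative. Safety and Lemma 2.2 give $V(y^0)\le(n+1)(1+N)4^{-\Lambda}\le e^{-\Lambda}$.

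Define
$$\ell(y)=-\nabla f(y^0)^T(y-y^0),\qquad F_\theta=f+\theta\ell+\gamma V,\qquad \Phi(y)=N+V(y)+\|z\|_w^2.$$
We work in the neighborhood
$$\mathcal N=\{y\in\mathcal P^\circ:\Phi(y)\le KN\}.$$
If $\Phi(y)\le KN$, then $(e^{z_i}/2)^{2\Lambda}\le K$, so $z\le1$.

With $q^*$ and $\lambda^*$ taken for $(t,y)$, the *exact weights* at $y$ are
$$w^*=w(1+\gamma d)+\gamma(q^*+q^\sharp),\qquad d_i=\psi'(z_i)\big(e^{2\psi(z_i)-2z_i}\lambda_i^*-\lambda_i^0\big)\in[-21,21].$$

**Lemma 2.5.** Regard $W=w^Tz+\gamma V$ as a function of $z$. Then
$$(w^*)^T\Delta-O(\gamma)\|\Delta\|_w^2\ \le\ W(z+\Delta)-W(z)\ \le\ \sum_iw_i^*\frac{e^{2\Lambda\Delta_i}-1}{2\Lambda}+O(\gamma)\|\Delta\|_w^2.$$
The lower bound holds for all $\Delta$, and the upper bound for $\Delta\le1$.

*Proof.* The term $\log\det H(t,y)$ cancels in $V$. Let $\phi_i=\psi(z_i+\Delta_i)-\psi(z_i)$. Keeping $q=q^*$ and using convexity, the change in $V$ is at least
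$$\sum_i(t_i\lambda_i^*-w_i\lambda_i^0)\phi_i+(q^*+q^\sharp)^T\Delta.$$
For the other direction, use $\log\det X\le\log\det H^*+\operatorname{tr}((H^*)^{-1}X)-m$ and $\max_{q\ge0}(xq^\beta-\beta q)=x^\Lambda/\Lambda$. The resulting bound is exact at $\Delta=0$. It shows that the change is at most
$$\sum_i\Big(t_i\lambda_i^*\frac{e^{2\phi_i}-1}2-w_i\lambda_i^0\phi_i\Big)+\sum_i(q_i^*+q_i^\sharp)\frac{e^{2\Lambda\Delta_i}-1}{2\Lambda}.$$
Now $|\phi_i-\psi'(z_i)\Delta_i|\le\Delta_i^2/2$, and $(e^{2\phi_i}-1)/2\le\phi_i+3\Delta_i^2$ when $\Delta_i\le1$. The remaining linear terms have nonnegative coefficients $w_i(1+\gamma d_i)$, and $\Delta_i\le(e^{2\Lambda\Delta_i}-1)/(2\Lambda)$. ∎

At $y\in\mathcal N$, we build a sparse model $\hat f$ of $F_\theta$ as follows.

**Step 1.** Apply Lemma 2.3 to $(t,y)$. Its procedure does not need to know $M$, and its guarantees hold with $M=3\Lambda\Phi(y)$.

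**Step 2.** Substitute the estimates of $z,\lambda^0,\lambda^*$ into the formulas for $q^\sharp$ and $d$. Call the results $\tilde q^\sharp$ and $\tilde d$, and clip $\tilde d$ to $[-21,21]$.

**Step 3.** Sample $\hat q$ from $\bar q+\tilde q^\sharp$ by Lemma 2.4. The target weights are $\tilde w=w(1+\gamma\tilde d)+\gamma\hat q$.

**Step 4.** Set up a model $\hat f$ with the linear term of $f+\theta\ell$ and with weights $\hat w$ close to $\tilde w$.

These steps use three primitives, which Section 4 implements.

- **(O1)** Evaluators for $s(y)$ and $s(y^0)$ within a factor $e^{\pm O(\varepsilon)}$.
- **(O2)** Evaluators for $\lambda^0$ and $\lambda(t+\hat v,y)$ within a factor $e^{\pm O(\varepsilon)}$.
- **(O3)** Step 4, with $\hat w=e^{\pm O(\varepsilon)}\tilde w$ and $\sum_i(\hat w_i-\tilde w_i)^2/\tilde w_i\lesssim\varepsilon^2\Phi(y)$.

**Proposition 2.6.** The model $\kappa\hat f$ is safe at $y$, and $\hat w\ge w/2$. The quantity $\chi^2:=\sum_i(\hat w_i-w_i)^2/\hat w_i$ satisfies $\chi^2\lesssim\Phi(y)$. Moreover:

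(a) For $y'\in\mathcal P^\circ$,
$$\hat f\big(\tfrac{y+y'}2\big)-\hat f(y)\le\tfrac12\big(F_\theta(y')-F_\theta(y)\big)+N/K^2.$$

(b) For $y'\in\mathcal S(y)$,
$$F_\theta(y+\alpha(y'-y))-F_\theta(y)\le\alpha\big(\hat f(y')-\hat f(y)+N/K^2\big).$$

*Proof.* Lemma 2.3 and the matrix Chernoff bound give $\lambda(t+\hat q,y)\le12$. Since $\hat w\ge\frac12(w+\gamma\hat q)\ge\frac\gamma2(t+\hat q)$, the model $\kappa\hat f$ is safe.

Both $d$ and $\tilde d$ vanish outside $\mathcal I=\{i:z_i<-1/2\}$, and $\sum_{i\in\mathcal I}w_i\le4\Phi$. Together with $|\hat q|\lesssim\Phi$ and (O3), this bounds $\chi^2$. By Lemma 2.3, (O1) and (O2),
$$\|\bar q-q^*\|_1+\|\tilde q^\sharp-q^\sharp\|_1+\|w(\tilde d-d)\|_1\lesssim K^{-4}\Phi.$$
Apply Lemma 2.4 with $w'=t+q^*\lesssim w^*$, and bound the error of (O3) by Cauchy–Schwarz. For every $y'\in\mathcal S(y)$ and $z'=z(y',y)$, this gives $|(\hat w-w^*)^Tz'|\lesssim K^{-4}(\Phi+\|z'\|_{w^*}^2)$. Since $\Phi\le KN$,
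$$|(\hat w-w^*)^Tz'|\le K^{-2}(N+\|z'\|_{w^*}^2). \tag{8}$$

For (a), let $f^*$ be $\hat f$ with weights $w^*$, and let $z'=z(y',y)$. By (5) and Lemma 2.5,
$$f^*\big(\tfrac{y+y'}2\big)-f^*(y)\le\tfrac12\big(F_\theta(y')-F_\theta(y)\big)-\big(\tfrac1{4\Lambda}-O(\gamma)\big)\|z'\|_{w^*}^2.$$
Now apply (8) to the midpoint.

For (b), let $\varphi(x)=((1+x)^{-2\Lambda}-1)/(2\Lambda)$. This function is decreasing, and $\varphi(x)\le-x+3\Lambda x^2$ for $x\ge-1/(8\Lambda)$. For $z_i'\in[-\Lambda,1]$,
$$u_i:=e^{-z_i'}-1\ge-z_i'+z_i'^2/3,$$
and the right side has absolute value at most $\Lambda|z_i'|$. Hence $\varphi(\alpha u_i)\le\alpha z_i'-\alpha z_i'^2/4$. Apply Lemma 2.5 with $\Delta_i=-\log(1+\alpha u_i)$, noting that $|\Delta_i|\le|z_i'|$. It bounds the change in $F_\theta$ by
$$\alpha\big(f^*(y')-f^*(y)\big)-\big(\alpha/4-O(\gamma)\big)\|z'\|_{w^*}^2.$$
Inequality (8) finishes the proof. ∎

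The indices with $\hat w_i>2w_i$ carry $\hat w$-weight at most $4\chi^2$. Therefore, for $\|z'\|_\infty\le\Lambda$,
$$|\hat w|\le2|w|+4\chi^2,\qquad \|z'\|_{\hat w}^2\le2\|z'\|_w^2+4\Lambda^2\chi^2,\qquad |(\hat w-w)^Tz'|\le\chi\|z'\|_{\hat w}. \tag{9}$$

## 3 Inexact-Feasible Quantum Interior Point Method

The lowest level of the algorithm needs a fourth primitive. Let $H=H(w,y^0)$ and $\vartheta=\|\nabla f(y^0)\|_{H^{-1}}$.

- **(O4)** Compute $\tilde\vartheta=(1\pm0.01)\vartheta$ and a direction $h$ with $\|h-H^{-1}\nabla f(y^0)\|_H\le0.01\vartheta$.

A pair $(f,y^0)$ is *centered* if $f$ is safe at $y^0$ and $\vartheta\le1$. Put $\tau=K^{-1/2}$ and $\bar l=\lceil6\Lambda/\tau\rceil$. Let $\theta_l=(1+\tau)^{-l}$ for $0\le l\le\bar l$, and $\theta_{\bar l+1}=0$. The limit $T_j\lesssim\sqrt K$ is specified in the proof of Theorem 3.3.

> **Algorithm 1.** $\mathrm{Descend}_j(f,y^0)$, for $f$ safe at $y^0$.
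>
> 1. If $j=0$, use (O4). Return the pair $(f,y^0)$ if $\tilde\vartheta\le0.9$, and otherwise the point $y^0-h/(4\tilde\vartheta)$.
> 2. Set $y\leftarrow y^0$. For stages $l=1,\dots,\bar l+1$, repeat the following.
>    - Build the model $\hat f$ of $F_{\theta_l}$ at $y$, and call $\mathrm{Descend}_{j-1}(\kappa\hat f,y)$.
>    - If it returns a pair, end the stage.
>    - If it returns a point $y'$, *move* to $y\leftarrow y+\alpha(y'-y)$. If this is the $T_j$-th move of the call, return the point $(y+y^0)/2$.
> 3. Return the pair that ended the last stage.

### 3.1 Convergence analysis

We prove the following by induction on $j$, for calls with $s(y^0)\ge e^{j-J}s(y^\circ)$.

- **(A$_j$)** A returned point $y$ lies in $\mathcal S(y^0)$ and satisfies $f(y)\le f(y^0)-N_j$ and $\|z(y,y^0)\|_w^2\lesssim N_j$.
- **(B$_j$)** If a pair is returned, then $f(y^0)-\inf_{\mathcal P}f\lesssim N_j$. The pair is centered, and its linear term is $\kappa^j$ times that of $f$. Its weights satisfy $w'\ge w$ and $|w'|\lesssim|w|+N_j$.

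**Lemma 3.1.** (A$_0$) and (B$_0$) hold.

*Proof.* If a step is taken, it has $H$-norm at most $0.26$, so each slack changes by at most $13\%$. In (4), the linear term is at most $-0.21$. The remainder is at most $0.07$, because $\rho(u)\le u^2$ for $u\ge-1/2$.

Otherwise $\vartheta\le1$. We have $\rho(u)\ge u^2/(2+2|u|)$ for all $u>-1$. By safety, a feasible step of norm $t$ changes $f$ by at least $-t+t^2/(2+t)\ge-2$. ∎

Now let $j\ge1$, $N=N_j$ and $f(y^0)=0$. Assume (A$_{j-1}$) and (B$_{j-1}$).

**Lemma 3.2.** Every iterate satisfies $\Phi(y)\lesssim N$, and so lies in $\mathcal N$. Every move lowers $F_{\theta_l}$ by at least $g_0=\alpha N/(2\kappa K)$. Moreover, $\ell(y)\ge0$ at every iterate.

*Proof.* Initially $\Phi\le2N$. Consider a move from $y\in\mathcal N$ to $y^+$. The decrease follows from (A$_{j-1}$) and Proposition 2.6(b).

Let $z'=z(y',y)$ and $\Delta=z(y^+,y)$. By (A$_{j-1}$), $\|z'\|_{\hat w}^2\lesssim N/K$. Cancelling the linear terms in Proposition 2.6(b) gives
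$$w^T\Delta+\gamma\big(V(y^+)-V(y)\big)\le\alpha\big(\hat w^Tz'+N/K^2\big).$$
Hoeffding's lemma gives $\alpha z_i'-\Delta_i=\alpha z_i'+\log(1-\alpha+\alpha e^{-z_i'})\le z_i'^2/8$. With (9), we get
$$V(y^+)-V(y)\lesssim N/K+\sqrt{\Phi(y)N/K}.$$
Also $\|\Delta\|_w\le\|z'\|_w\lesssim\sqrt{N/K}$. Thus each move increases $\sqrt\Phi$ by $\lesssim\sqrt{N/K}$, and $T_j$ moves leave $\Phi\lesssim N$. In particular $z(y^+,y^0)\le1$, so $y^+\in\mathcal N$ and $y^+$ is an admissible start at level $j-1$.

Let $D=f+\ell$, which is nonnegative by convexity. Then $F_\theta=(1-\theta)f+\theta D+\gamma V$. For $\theta<1$, the inequality $F_\theta(y)\le0$ implies $f(y)\le0\le\ell(y)$. Lowering $\theta$ therefore preserves it. It holds after the first move because $V(y^0)\le g_0$. Before that move, $\ell(y)=0$. ∎

**Theorem 3.3.** (A$_j$) and (B$_j$) hold for all $j\le J$. Each call makes $\lesssim\sqrt K$ recursive calls.

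*Proof.* Let $y^l$ be the last iterate reached in stage $l$, and put $\ell_l=\ell(y^l)$. By (B$_{j-1}$) and Proposition 2.6(a), there is a number $\Gamma\lesssim1$ such that every completed stage satisfies
$$F_{\theta_l}(y^l)-\inf_{\mathcal P^\circ}F_{\theta_l}\le\Gamma N/K.$$
This also holds for $l=0$, since $F_1\ge0$. If stage $l$ makes $n_l$ moves, then
$$g_0n_l\le F_{\theta_l}(y^{l-1})-F_{\theta_l}(y^l)\le\Gamma N/K+(\theta_{l-1}-\theta_l)(\ell_l-\ell_{l-1}). \tag{10}$$

Suppose the current iterate is $y=y^k$ with $k\le\bar l$. The objective starts below $1$, falls at every move, and falls by $(\theta_l-\theta_{l+1})\ell_l$ after stage $l$. Since $\theta_{l-1}-\theta_l=\tau\theta_l$, summation by parts gives
$$\sum_{l=1}^k(\theta_{l-1}-\theta_l)(\ell_l-\ell_{l-1})=\tau\Big[\theta_k\ell_k+\sum_{l<k}(\theta_l-\theta_{l+1})\ell_l\Big]\le\tau\big[\theta_k\ell_k+1-F_{\theta_k}(y)\big]\le\tau(1-f(y)).$$
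If $k=\bar l+1$, the first $\bar l$ terms sum to $\tau\sum_{l\le\bar l}(\theta_l-\theta_{l+1})\ell_l\le\tau(1-f(y))$. The last term is at most $\theta_{\bar l}(D(y)-f(y))\le\tau(1-f(y))$, because $\theta_{\bar l}\le e^{-3\Lambda}$ and $D\le|w|e^\Lambda$. In both cases, (10) yields
$$g_0\sum_ln_l\le(\bar l+1)\Gamma N/K+2\tau(1-f(y)).$$
Set
$$T_j=\big\lceil\big((\bar l+1)\Gamma N/K+6\tau N\big)/g_0\big\rceil\lesssim\sqrt K.$$
After $T_j$ moves, $f(y)\le1-3N\le-2N$. Convexity and Lemma 3.2 give (A$_j$) for the midpoint. There are at most $T_j+\bar l+1$ recursive calls.

For (B$_j$), let $\hat f$ be the last model, built at $y$ with $\theta=0$. We know that $\hat f(y)-\inf_{\mathcal P}\hat f\lesssim N/K$. Since $z=z(y,y^0)\le1$, the point $y^\dagger=y+(y-y^0)/4$ lies in $\mathcal S(y)$. Apply (4) around $y$ to both $y^0$ and $y^\dagger$, and eliminate the gradient. With (9) and Lemma 3.2,
$$\hat f(y^0)-\hat f(y)\le4\big(\hat f(y)-\hat f(y^\dagger)\big)+O(\|z\|_{\hat w}^2)\lesssim N.$$
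Hence $\hat f(y^0)-\inf_{\mathcal P}\hat f\lesssim N$.

For any interior $y'$, let $y''=(y'+y^0)/2$ and $z''=z(y'',y^0)$. By (5),
$$\tfrac12f(y')\ge f(y'')+\frac{\|z''\|_w^2}{4\Lambda}=\hat f(y'')-\hat f(y^0)-(\hat w-w)^Tz''+\frac{\|z''\|_w^2}{4\Lambda}.$$
By (9) and completing the square, $-f(y')\lesssim N$. The other claims follow from (B$_{j-1}$), $\kappa\hat w\ge w$ and (9). ∎

### 3.2 Reaching high precision

> **Algorithm 2.** Start with the given point as $y^\circ$ and with $\nu=b^Ty^\circ-\mu^0$. Repeat the following phase.
>
> 1. Find sparse weights $w$, safe at $y^\circ$, with $w_0\ge m$ and $|w|\lesssim m$.
> 2. Run $\mathrm{Descend}_J(-\sum_iw_i\log s_i,\ y^\circ)$ to get a centered pair with weights $w'$ and point $y$.
> 3. If $3s_0(y)|w'|/w_0'\le n\zeta$, stop. Otherwise set $\nu\leftarrow\nu+s_0(y)/2$ and $y^\circ\leftarrow y$.

**Theorem 3.4.** Algorithm 2 yields a $\zeta$-optimal solution after $\widetilde O(L_\zeta)$ phases. Outside Step 2, a phase takes $\widetilde O(\mathrm{poly}(K)\sqrt{mn})$ queries and $\widetilde O(\mathrm{poly}(K)(r\sqrt{mn}+m^{\omega+o(1)}))$ operations.

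*Proof.* Initially, every $y\in\mathcal P$ satisfies $s_0(y)+\sum_{i\ge1}x_i^0s_i(y)=(n+1)\mu^0$. Thus (1) implies (3).

For Step 1, apply Lemma 2.3 with $t_i=1/(24(n+1))$, for which $E(t)\lesssim m$. Theorem 3.1 of [4] gives a spectral $(1\pm\varepsilon)$-approximation of $H(t,y^\circ)$ with $\widetilde O(m/\varepsilon^2)$ terms, using $\widetilde O(\sqrt{mn}/\varepsilon)$ queries and $\widetilde O(r\sqrt{mn}/\varepsilon+m^\omega)$ operations. Its success probability is amplified by keeping an output close to most repetitions. Matrix inversion and a Johnson–Lindenstrauss projection then supply the oracle.

Sampling $\bar q$ gives $\hat q$ with $\lambda(t+\hat q)\le12$. Since $|t|=1/24$, we have $H(t)\preceq H(t+\hat q)/2$, so $\lambda(\hat q)\le24$. Take $w=96\hat q$ and add $m$ to $w_0$.

In Step 2 the objective can fall by at most $|w|\Lambda<N_J$. So a centered pair is returned, and its linear term is zero. By (9), every model in the phase has total weight $\lesssim N_J=\widetilde O(m)$.

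Let $u$ be the relative slack change under the exact Newton step at this pair. Then $|u_i|\le1/2$, and $\tilde x_i=w_i'(1-u_i)/s_i(y)$ satisfies $\sum_{i\ge0}\tilde x_ia_i=0$. Hence $x_i=\tilde x_i/\tilde x_0$ is primal feasible, with duality gap at most $3s_0(y)|w'|/w_0'$. This justifies the stopping rule.

It also gives $s_0(y)\le\mathrm{OPT}-\nu\le4s_0(y)|w'|/w_0'$. Each phase therefore multiplies $\mathrm{OPT}-\nu$ by at most $1-w_0'/(8|w'|)$. Since $|w'|/w_0'=\widetilde O(1)$, there are $\widetilde O(L_\zeta)$ phases.

It remains to restore (3). Consider a feasible step from $y$ of norm $t$, with relative slack changes $u\ge-1$. Centeredness gives $\sum_iw_i'u_i\le t$. Hence
$$t^2=\sum_iw_i'u_i^2\le\frac t2\sum_iw_i'|u_i|\le\frac t2(t+2|w'|).$$
So $t\le2|w'|$ and $u_i\le|w'|$. Changing $\nu$ at most doubles the slack ratio at index $0$, and (3) holds again. ∎

## 4 Recursive IF-QIPM using a Sketched Preconditioner

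We now implement (O1)–(O4). Let $\sigma$ attain the minimum in (2), and put $j_0=\max(1,\lceil\sigma J\rceil)$. Factors $m^{o(1)}$ from fast matrix multiplication are suppressed.

Every nonzero weight is at least $1/\mathrm{poly}(K)$, because new weights come from sampling at rate $\mathrm{poly}(K)$ and $\kappa\hat w\ge w$. By Lemma 3.2, at each iterate of a level-$j$ call,
$$\#\{i:w_i>0,\ |z_i(y,y^0)|\ge\varepsilon/2\}\le N_j\,\mathrm{poly}(K). \tag{11}$$

### 4.1 The upper levels

Each call of level $j\ge j_0$ receives an explicit starting point $\bar y$ and explicit weights $\bar w$, with support $\mathcal W$. It also receives a *preconditioner*
$$\bar H=\sum_{i\in\mathcal W}p_ia_ia_i^T,\qquad p_i=e^{\pm O(\varepsilon)}\bar w_i/s_i(\bar y)^2,$$
together with $\bar H^{-1}$ and all vectors $\bar H^{-1}a_i$ for $i\in\mathcal W$. Here $|\mathcal W|=\widetilde O(m\,\mathrm{poly}(K))$. At level $J$ these data are computed directly.

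**Lemma 4.1.** In a call of level $j>j_0$, each primitive and each child's preconditioner costs $\widetilde O(\mathrm{poly}(K)\,m^{\omega(j/J)})$ operations.

*Proof.* Points and weights are explicit, so (O1) is exact, and (O3) holds with $\hat w=\tilde w$.

By (11), changing $N_j\,\mathrm{poly}(K)$ terms of $\bar H$ approximates each matrix in (O2), and the child's Hessian, coefficientwise within $e^{\pm O(\varepsilon)}$. The Woodbury identity updates the inverse and the stored vectors at the stated cost.

For any such matrix $H'=\sum_ip_i'a_ia_i^T$, the vectors $\sqrt{p_i'}\,H'^{-1}a_i$ form a matrix $U'$ with $U'U'^T=H'^{-1}$. A Johnson–Lindenstrauss projection of $U'^T$ to $\mathrm{poly}(K)$ dimensions gives (O2). ∎

### 4.2 The lower levels

Fix a call of level $j_0$. This call and all its descendants use its preconditioner. We divide each descendant's model by its known scale $\kappa^{j_0-j}$. Write $\|\xi\|_*^2=\xi^T\bar H^{-1}\xi$. Safety and Lemma 3.2 give, at every iterate $y$,
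$$\|a_i\|_*\le s_i(\bar y)\le e^Js_i(y). \tag{12}$$

**The pool.** We keep a growing set $\mathcal T$ of indices. Every sampled index enters it. Also, at each iterate $y$ of a call started at $y^0$, we first add all $i\in\mathcal W$ whose estimated $|z_i(y,y^0)|$ exceeds $\varepsilon$. These estimates will have error at most $\varepsilon/2$, and Lemma 2.1 finds the indices.

There are $\lesssim K^{(j_0-j)/2}$ descendant calls of level $j$. By (11), $|\mathcal T|\le k$ for a fixed $k=N_{j_0}\mathrm{poly}(K)$. Put
$$\mathcal T_0=\mathcal T\cap\mathcal W,\qquad \mathcal T_1=\mathcal T\setminus\mathcal W.$$
Every model has weight $\lesssim N_{j_0}$ on $\mathcal T_1$, since this weight comes from the samples $\hat q$ of its ancestors. Let $\mathcal L$ be the span of the $a_i$, $i\in\mathcal T$, and the gradient of the level-$j_0$ model at $\bar y$.

**Points and models.** A point $y$ is stored as $\xi=\bar H(y-\bar y)\in\mathcal L$. For any one $i\in\mathcal W$, we can compute $a_i^T(y-\bar y)=(\bar H^{-1}a_i)^T\xi$ exactly in $O(m)$ operations.

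A model started at $y^0$ is stored through its exact gradient $\nabla f(y^0)\in\mathcal L$ and its *multipliers* $x_i=w_i/s_i(y^0)$. The multipliers are listed on $\mathcal T$. On $\mathcal W\setminus\mathcal T$ they are given by
$$x_i=\bar w_i/s_i(\bar y)+p_ia_i^T(y^0-\bar y). \tag{13}$$
They vanish elsewhere. When an index enters the pool, its multipliers in existing models are evaluated by this rule and listed. The weights themselves need not be known exactly.

**Sketches.** Let $U$ have columns $\sqrt{p_i}\,\bar H^{-1}a_i$, padded with zeros to a power of two $m'$. Multiply it on the right by random signs and a normalized Hadamard matrix, as in [19]. This is done once, costs $\widetilde O(m^2\mathrm{poly}(K))$, and preserves $UU^T=\bar H^{-1}$.

A *fresh sketch* $Z$ consists of $k'=\lceil k/\varepsilon^4\rceil$ independent uniformly chosen columns of $U$, scaled by $\sqrt{m'/k'}$.

**Lemma 4.2.** However the pool was chosen, a fresh sketch has the following properties.

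(a) For all $i$ and all $\xi\in\mathcal L+\mathbb Ra_i$, we have $\|Z^T\xi\|^2=e^{\pm\varepsilon}\|\xi\|_*^2$.

(b) For a vector $\xi\in\mathcal L$ fixed before $Z$ is drawn, and for all $i$,
$$|a_i^T(ZZ^T-\bar H^{-1})\xi|\lesssim\varepsilon^2k^{-1/2}\|a_i\|_*\|\xi\|_*.$$

*Proof.* Hoeffding's inequality for the signs gives $\|U^Ta_i\|_\infty^2\lesssim\|a_i\|_*^2/m'$ for all $i$. There are at most $(n+2)^{k+1}$ possible spaces $\mathcal L+\mathbb Ra_i$. The unit sphere of each has a $1/2$-net of size $5^{k+2}$. A union bound gives $\|U^T\xi\|_\infty^2\lesssim k\|\xi\|_*^2/m'$ on all these spaces simultaneously.

Condition on these bounds. The matrix Chernoff bound gives (a). In (b), the estimator is unbiased and has variance $\lesssim\|a_i\|_*^2\|\xi\|_*^2/k'$. Its summands are $\lesssim\sqrt k\,\|a_i\|_*\|\xi\|_*/k'$ in absolute value. Bernstein's inequality gives the claim. ∎

A displacement can have a very large $\bar H$-norm, because some slacks grow by large factors. We handle those directions exactly. Let $\Pi$ be the $\|\cdot\|_*$-orthogonal projection onto $\operatorname{span}\{a_i:i\in\mathcal T_0\}$, and put $\xi^\perp=\xi-\Pi\xi$. The stored vectors give $\Pi\xi$ and $\bar H^{-1}\Pi\xi$ exactly.

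**Proposition 4.3.** At levels $j\le j_0$, each of (O1)–(O4) costs $\widetilde O(\mathrm{poly}(K)\,m^{1+(\omega-1)j_0/J})$ operations.

*Proof.* Each primitive below uses $\mathrm{poly}(K)$ matrix products in which one dimension is at most $m$ and the other two are $O(k')$. It also uses factorizations of $O(k')\times O(k')$ matrices. This gives the cost. We prove correctness by induction along the execution. Note that Lemma 3.2 bounds $\Phi$ at a new iterate before any primitive is used there.

*(O1).* Let $i\in\mathcal W\setminus\mathcal T$. At every iterate where the pool has been updated, $|z_i(y,\bar y)|\le2J\varepsilon$. Every other point is a convex combination of such iterates and of Newton steps taken from them. So $s_i(y)$ is always within a factor $2$ of $s_i(\bar y)$.

For two such points, let $\xi=\bar H(y-y')$. Deleting the terms of $\mathcal T_0$ from $\bar H$ in this product does not change $\xi^\perp$. Hence
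$$\|\xi^\perp\|_*^2\le\sum_{i\in\mathcal W\setminus\mathcal T}p_i\big(a_i^T(y-y')\big)^2=O\big(\|z(y,y')\|_{\bar w}^2\big).$$
By Lemma 3.2, this is $\lesssim N_j$ when $y'=y^0$ is the start of the current level-$j$ call. By the triangle inequality over the ancestors, it is $\lesssim N_{j_0}$ when $y'=\bar y$.

Estimate $y-y'$ by the explicit vector $\bar H^{-1}\Pi\xi+ZZ^T\xi^\perp$. For $y'=\bar y$, Lemma 4.2(b) and (12) give every slack with relative error at most $\varepsilon/10$. This proves (O1). For $y'=y^0$, they give every increment $s_i(y)-s_i(y^0)$ with error at most $e_js_i(y^0)$, where
$$e_j^2\lesssim\varepsilon^4N_j/k. \tag{14}$$

*(O2).* On $\mathcal W\setminus\mathcal T$ we have $\psi(z_i)=0$, and (13) gives $x_i/s_i(y^0)=e^{\pm O(\varepsilon)}p_i$. On $\mathcal T$, (O1) gives all coefficients within $e^{\pm O(\varepsilon)}$. Thus each required matrix is within $e^{\pm O(\varepsilon)}$ of a known matrix
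$$H'=H_0+BB^T.$$
Here $H_0\succ0$ differs from $\bar H$ only in the terms of $\mathcal T_0$. The columns of $B$ are multiples of the $a_i$, $i\in\mathcal T_1$.

Put $\Sigma=H_0^{-1}$. Then $\Sigma\xi^\perp=\bar H^{-1}\xi^\perp$, and the Woodbury identity gives $\Sigma\Pi\xi$ exactly from the stored vectors. Moreover,
$$\|\xi\|_\Sigma^2=\|\Pi\xi\|_\Sigma^2+\|\xi^\perp\|_*^2,\qquad \|\xi\|_{H'^{-1}}^2=\min_v\big(\|\xi-Bv\|_\Sigma^2+\|v\|^2\big). \tag{15}$$
Replacing $\|\xi^\perp\|_*$ by $\|Z^T\xi^\perp\|$ replaces $\Sigma$ by $YY^T$, for an explicit $m\times O(k')$ matrix $Y$. By Lemma 4.2(a), this changes the minimum in (15) by a factor $e^{\pm\varepsilon}$, for every $\xi=a_i$ and every $\xi\in\mathcal L$. The new minimum is
$$\xi^TY(I+Y^TBB^TY)^{-1}Y^T\xi.$$
A Cholesky factorization and a Johnson–Lindenstrauss projection give the evaluator.

*(O3).* Let $u_i=s_i(y)/s_i(y^0)-1$. The target multipliers are
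$$\frac{\tilde w_i}{s_i(y)}=\frac{x_i(1+\gamma\tilde d_i)}{1+u_i}+\frac{\gamma\hat q_i}{s_i(y)}.$$
We choose new multipliers $x_i'$ as follows, and *define* $\hat w_i=x_i's_i(y)$.

- On $\mathcal T_0$, evaluate the target exactly.
- On $\mathcal T_1$, use the estimated slacks and increments. Since $1+u_i\ge1/e$, the first term has relative error $O(\varepsilon\min(1,|z_i|)+e_j)$. The second has relative error $O(\varepsilon)$.
- On $\mathcal W\setminus\mathcal T$, use (13) with $y$ in place of $y^0$. Here $\tilde w_i=w_i$ and $u_i=O(\varepsilon)$, so
$$\hat w_i/w_i=\big(1-(1+O(\varepsilon))u_i\big)(1+u_i)=1+O(\varepsilon|z_i|).$$

Thus $\hat w=e^{\pm O(\varepsilon)}\tilde w$. By (14),
$$\sum_i\frac{(\hat w_i-\tilde w_i)^2}{\tilde w_i}\lesssim\varepsilon^2\big(\|z\|_w^2+|\hat q|\big)+N_{j_0}e_j^2\lesssim\varepsilon^2\Phi(y).$$
The new gradient is
$$\nabla\hat f(y)=(1-\theta)\nabla f(y^0)+\bar H(y-y^0)-\sum_{i\in\mathcal T_0}p_ia_ia_i^T(y-y^0)+\sum_{i\in\mathcal T}(x_i'-x_i)a_i.$$
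Every term is known exactly and lies in $\mathcal L$.

*(O4).* Let $g=\nabla f(y^0)$, take $H'$ as in (O2) for $H(w,y^0)$, and put $\vartheta'=\|g\|_{H'^{-1}}$. The sketched form of (15) gives $\tilde\vartheta$.

For a vector $v$, define
$$h(v)=\Sigma(g-Bv),\qquad G=I+B^T\Sigma B,\qquad R(v)=B^Th(v)-v=B^T\Sigma g-Gv.$$
Then $H'h(v)-g=BR(v)$, so $\|h(v)-H'^{-1}g\|_{H'}\le\|R(v)\|$. We make this residual small by iterative refinement.

The matrix $\tilde G=I+B^TYY^TB$ is within $e^{\pm\varepsilon}$ of $G$. By (12), the squared $*$-norms of the columns of $B$ sum to $\lesssim k$. So Lemma 4.2(b) estimates $B^T\Sigma\xi$ with Euclidean error at most $\varepsilon\|\xi\|_\Sigma$, for any given $\xi\in\mathcal L$. We use a fresh sketch for each such estimate.

Let $v_0$ minimize the sketched form of (15) for $\xi=g$. Then
$$\vartheta'^2+\|R(v_0)\|_{G^{-1}}^2=\|g-Bv_0\|_\Sigma^2+\|v_0\|^2\le2\vartheta'^2.$$
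Let $R_0$ estimate $R(v_0)$, with error $O(\varepsilon\vartheta')$. Given $R_l$, put $v'=\tilde G^{-1}R_l$ and $v_{l+1}=v_l+v'$. Obtain $R_{l+1}$ by subtracting an estimate of $Gv'$ from $R_l$.

This estimate has error at most $\varepsilon\|v'\|_G=O(\varepsilon)\|R_l\|_{G^{-1}}$. Since $G\succeq I$,
$$\|R_{l+1}\|_{G^{-1}}\le O(\varepsilon)\|R_l\|_{G^{-1}}.$$
The errors therefore sum geometrically, and $\|R(v_l)-R_l\|=O(\varepsilon\vartheta')$ for all $l$. Also $\|G\|\le e^{O(\Lambda)}$, because $H_0\succeq e^{-3\Lambda}\bar H$. After $O(\Lambda)$ rounds, $\|R(v_l)\|=O(\varepsilon\vartheta')$.

With $\xi=g-Bv_l$, the direction is stored exactly as $\bar Hh(v_l)=\xi^\perp+\bar H\Sigma\Pi\xi\in\mathcal L$. The last term is computable because $\Sigma\Pi\xi$ is a known combination of the vectors $\bar H^{-1}a_i$, $i\in\mathcal T_0$. Since $H'=e^{\pm O(\varepsilon)}H(w,y^0)$, this proves (O4). ∎

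On return, the level-$j_0$ call makes its output point and weights explicit. This takes $\widetilde O(m^2\mathrm{poly}(K))$ operations.

### 4.3 Complexity

We can now state the main result.

**Theorem 4.4.** Fix $\delta>0$ and assume (1). With probability at least $1-1/n$, Algorithm 2 finds a $\zeta$-optimal solution of (P)–(D) using
$$\widetilde O\big(m^\delta\sqrt{mn}\,L_\zeta\big)$$
queries and
$$\widetilde O\big(m^\delta\,(r\sqrt{mn}+m^\varkappa)\,L_\zeta\big)$$
operations, where $\varkappa\le\max\{\omega,2.295\}$ is defined in (2). The output consists of $y$ and the nonzero entries of $x$.

*Proof.* Theorem 3.4 gives correctness and the number of phases. By Theorem 3.3, a phase contains
$$\lesssim K^{(J-j)/2}=\widetilde O\big(m^{(1-j/J)/2}\big)$$
calls of level $j$. Each draws $\mathrm{poly}(K)$ sets of size $N_j\,\mathrm{poly}(K)$, where $N_j=\widetilde O(m^{j/J})$. By Lemma 2.1, every level makes $\widetilde O(\mathrm{poly}(K)\sqrt{mn})$ evaluations. Each evaluation costs one query and $r\,\mathrm{poly}(K)$ operations.

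It remains to count the linear algebra, up to factors $\widetilde O(\mathrm{poly}(K))$. By Lemma 4.1, a level $j>j_0$ costs $m^{(1-x)/2+\omega(x)}$ with $x=j/J\in[\sigma,1]$. The same bound covers the setup and output at level $j_0$. The function $\omega(\cdot)$ is convex [20], so this exponent is at most $\max\{\omega,(1-\sigma)/2+\omega(\sigma)\}$.

There are $\widetilde O(\sqrt m)$ calls of level at most $j_0$. By Proposition 4.3, they cost $m^{3/2+\sigma(\omega-1)}$ in total. Both exponents are at most $\varkappa$.

Finally, $\mathrm{poly}(K)=\widetilde O(m^{C/J})$ for an absolute constant $C$. Choose $J>C/\delta$. There are at most $e^{\Lambda/2}$ random steps, so a union bound gives the success probability. ∎

Bounds on the optimal solutions can replace the starting point.

**Corollary 4.5.** Let $R\ge1$ bound the absolute values of all entries of $A,b,c$. Suppose there are optimal solutions with $\|x^*\|_1\le R$ and $\|y^*\|_\infty\le R$. Then the optimal value can be found within $\zeta$ at the cost in Theorem 4.4, with $L_\zeta=2+\log(1+nR/\zeta)$ and no starting point.

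*Proof.* Put $t^0=2mR^2+2R$. Maximize $b^Ty-Rt$ subject to $a_i^Ty-t\le c_i$ for $1\le i\le n$, $\ \|y\|_\infty\le R$ and $0\le t\le2t^0$. Every feasible point satisfies $b^Ty=(x^*)^TA^Ty\le c^Tx^*+Rt$, so the optimal value is unchanged.

Start from $(0,t^0)$ with $\nu=-3Rt^0$. No slack can grow by more than a constant factor, so (3) holds. Also $\mathrm{OPT}-\nu\le4Rt^0$. These are the only properties of the starting point that Algorithm 2 uses. ∎

The hard instances of [6] have polynomially bounded data and solutions, and require only constant precision. For dense problems with $n\ge m^{2\varkappa-3}$, our total cost is $\widetilde O(m^{1.5+\delta}\sqrt n\,L_\zeta)$. It therefore matches the $\Omega(m^{1.5}\sqrt n)$ lower bound up to $m^\delta$ and logarithmic factors. This range includes all $n\ge m^{1.75}$.

## 5 Conclusion

We have given an inexact-feasible QIPM that samples its normal equations by quantum search and solves them with a sketched preconditioner. Its advantages are as follows.

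- It removes $\bar\chi$, $\kappa_A$ and $\|A\|_F$ from the main theorem of [1], and lowers that theorem's $mn^{1.5}$ arithmetic cost for all $n\ge m$.
- It improves both terms of the bound $rm\sqrt n+m^3$ of [4].
- Its additive term is below the $m^{2.5}$ cost of one dense matrix-vector product per Newton step.

Table 1 summarizes the comparison.

| Algorithm | Quantum accesses | Operations |
|---|---|---|
| Robust IPM [7] | none | $mn+m^{2.5}$ |
| Long-step IPM [9] | none | $n^{\omega+o(1)}$ |
| Preconditioned IF-QIPM [1] | $\sqrt n\,m\bar\chi^3\kappa_A^2\Vert A\Vert_F^4$ (QRAM) | $mn^{1.5}$ |
| Almost-exact QIPM [3] | $n^{1.5}\kappa_0$ (QRAM) | $n^2$ |
| Quantum cutting planes [4] | $m\sqrt n$ (columns) | $rm\sqrt n+m^3$ |
| Theorem 4.4 | $m^\delta\sqrt{mn}$ (columns) | $m^\delta(r\sqrt{mn}+m^\omega+m^{2.295})$ |

*Table 1. Complexity of methods for linear optimization, omitting logarithmic factors in dimension and precision.*

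For $n=O(m)$, the theorem gives no speedup over [9], and the bound reported in [3] is smaller when $\kappa_0$ is small. The additive exponent also does not equal $\omega$ for every possible value of $\omega$. If the recent claim $\omega\le9/4$ reported in [9] is confirmed, our estimate becomes $\varkappa\le2.295$. Reaching $m^\omega$ unconditionally, removing the factor $m^\delta$, and bounding the bit complexity remain open.

## References

1. M. Mohammadisiahroudi, Z. Wu, B. Augustino, A. Carr, T. Terlaky. Improvements to quantum interior point method for linear optimization. arXiv:2310.07574, 2023.
2. I. Kerenidis, A. Prakash. A quantum interior point method for LPs and SDPs. *ACM Trans. Quantum Comput.* 1(1), 2020.
3. M. Mohammadisiahroudi, Z. Wu, P. Sampourmahani, J.-K. You, T. Terlaky. Optimal scaling quantum interior point method for linear optimization. arXiv:2512.04510, 2025.
4. S. Apers, S. Gribling. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215.
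5. É. Objois, A. Vladu. Adaptive sparsification for linear programming. arXiv:2510.08348, 2025.
6. J. van Apeldoorn, A. Gilyén, S. Gribling, R. de Wolf. Quantum SDP-solvers: better upper and lower bounds. *Quantum* 4, 2020.
7. J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*, 2021.
8. M. B. Cohen, Y. T. Lee, Z. Song. Solving linear programs in the current matrix multiplication time. *J. ACM* 68(1), 2021.
9. S. Jiang, R. Kyng, G. Zöcklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.
10. F. Le Gall, F. Urrutia. Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor. *SODA*, 2018.
11. J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. More asymmetry yields faster matrix multiplication. *SODA*, 2025.
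12. Y. T. Lee, A. Sidford. Solving linear programs with $\widetilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1910.08033, 2019.
13. S. Apers, R. de Wolf. Quantum speedup for graph sparsification, cut approximation, and Laplacian solving. *SIAM J. Comput.* 51(6), 2022.
14. J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. *Math. Program.* 40, 1988.
15. Y. T. Lee, Z. Song, Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. *COLT*, 2019.
16. S. Padmanabhan. Computing Lewis weights to high precision by fixed-point iteration. arXiv:2609.04338, 2026.
17. M. B. Cohen, B. Cousins, Y. T. Lee, X. Yang. A near-optimal algorithm for approximating the John ellipsoid. *COLT*, 2019.
18. T. Zhang. Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.* 2, 2002.
19. N. Ailon, B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.* 39(1), 2009.
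20. G. Lotti, F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoret. Comput. Sci.* 23, 1983.
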